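# Network Functional Linear Regression with Dependent Gaussian Curves: Minimax Rates and the Cost of Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the slope function of a network functional linear model whose predictor curves are themselves correlated across nodes. The curves are fully observed and Gaussian with a separable covariance, and their functional eigenvalues and the slope coefficients decay polynomially. For every positive definite cross-node covariance we determine the minimax rate, which depends on the tail sums of its eigenvalues. The rate is attained with unknown eigenfunctions and an unknown, identifiable network effect, provided that a filter which roughly decorrelates the nodes is available. Under a doubling condition on the spectrum, we also determine the minimax rate of pooled estimators, which use only the usual sample second moments. These include principal component regression, ridge regression and partial least squares with their usual tuning rules. The second rate can be polynomially slower than the first. A single common factor, for instance, holds the worst-case squared error of every pooled estimator at $n^{-1/2}$ or above however smooth the slope is, whereas filtering restores the rate for independent curves.

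*Key words and phrases:* Effective sample size, Functional linear regression, Functional principal components, Minimax rate, Network, Spatial dependence.

## 1. Introduction

Suppose that each of $n$ nodes carries a response $Y_i$ and a curve $\{Z_i(t),t\in\mathcal I\}$. Yan and Ma (in press) studied the model

$$Y_i=\int_{\mathcal I}Z_i(t)\beta(t)\,dt+\rho\sum_{j=1}^nw_{ij}Y_j+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $W=(w_{ij})$ is a row-normalized adjacency matrix. They remove the network term from the response and regress on the scores from functional principal component analysis (FPCA). Let the eigenvalues decay as $k^{-\alpha}$ and the slope coefficients as $k^{-\tau}$. At the true $\rho$, their estimator has squared error of order $n^{-(2\tau-1)/(\alpha+2\tau)}$, the minimax rate of Hall and Horowitz (2007). This suggests that the network is only a nuisance for estimating $\beta$.

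That conclusion assumes independent curves. The two applications in Yan and Ma (in press), however, use temperature curves of neighboring counties and pollution curves at 1516 sites in England, where strong dependence is to be expected. For independent curves, spectral truncation is known to be optimal in considerable generality (Blanchard and Mücke, 2018; Yan and Yao, 2026). Serial dependence is treated by Chen et al. (2022). Under strong spatial dependence the sample principal components can be inconsistent (Hörmann and Kokoszka, 2013), and Gromenko et al. (2012) proposed estimating them with spatial weights. These works do not determine how well $\beta$ can be estimated under such dependence, or whether the network is needed to do so.

Two other results are close to ours. Pathak et al. (2024) give a variational formula for the minimax risk over a known ellipsoid under a general random design. In (1.1) the smoothness class is defined through unknown eigenfunctions, and that is the source of the gap found below. Atanasov et al. (2024) compute the limiting risk of ridge regression for Gaussian designs with Kronecker covariance, with dimension proportional to sample size. Their degrees of freedom are smooth analogues of the quantities in our (2.2). Their results concern ridge regression rather than lower bounds over classes of estimators.

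We work with Gaussian curves having a separable covariance and make three contributions. First, we find the minimax rate $R_n$ for every positive definite cross-node covariance. An estimator based on network-filtered curves attains it, and data-driven tuning suffices unless the rate is logarithmically slow. Second, under a doubling condition, we find the minimax rate $R_n^{\mathrm P}$ among all estimators that pool the curves into sample second moments. The lower bound is our main result. It also applies to any estimator that knows the eigenvalues of the cross-node covariance but not its eigenvectors, so $R_n^{\mathrm P}/R_n$ measures the value of knowing how the nodes are arranged. Third, for infill-type dependence and curves of infinite rank, FPCA regression has exactly the slower rate at every fixed nonzero slope in the class.

The table gives three cases, for $\alpha>1$ and $\tau>\alpha/2+1$ as in Yan and Ma (in press).

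| Eigenvalues $\mu_j$ of the cross-node covariance | Minimax rate | Best pooled rate |
|---|---|---|
| All of order one | $n^{-(2\tau-1)/(\alpha+2\tau)}$ | the same |
| A fixed number of order $n$, the rest of order one | $n^{-(2\tau-1)/(\alpha+2\tau)}$ | $n^{-1/2}$ |
| $\mu_j\asymp nj^{-a}$ with $a>1$ | $n^{-(2\tau-1)/(\alpha+2\tau+a-1)}$ | $n^{-\alpha/(2\alpha+a)}$ |

Section 2 describes the model and the estimator, and Section 3 states the theorems. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows Section 5.

## 2. Model and Estimation

### 2.1 Model and effective sample size

Let the curves have the expansion

$$Z_i=\sum_{k\le p}\lambda_k^{1/2}\xi_{ik}\phi_k,\tag{2.1}$$

where $p\le\infty$, the $\phi_k$ are orthonormal in $L^2(\mathcal I)$, and the vectors $(\xi_{1k},\dots,\xi_{nk})^{\mathrm T}$ are independent $N(0,\Sigma)$. Put $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$. Independent curves correspond to $\Sigma=I$.

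Define $\mathbf Z:L^2(\mathcal I)\to\mathbb R^n$ by $(\mathbf Zf)_i=\langle Z_i,f\rangle$, with adjoint $\mathbf Z^{\mathrm T}$. Let $S(r)=I-rW$, and assume that $S(\rho)$ is invertible. Then (1.1) reads

$$U:=S(\rho)Y=\mathbf Z\beta+\varepsilon .$$

Let $M=\mathbf Z^{\mathrm T}\mathbf Z=\sum_iZ_i\otimes Z_i$ have eigenvalues $m_1\ge m_2\ge\cdots$ and eigenfunctions $v_k$, and put $\theta_k=\langle\beta,v_k\rangle$.

We call an estimator *pooled* if it is a possibly randomized function of $(M,\mathbf Z^{\mathrm T}U,\|U\|^2)$. An example is the FPCA estimator

$$\tilde\beta_K=\sum_{k\le K}m_k^{-1}\langle\mathbf Z^{\mathrm T}U,v_k\rangle v_k .$$

At the true $\rho$, it remains pooled when $K$ is chosen by any of the four criteria of Yan and Ma (in press). Ridge, penalized spline and partial least squares estimators tuned by information criteria or generalized cross-validation are also pooled.

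Let $\mu_1\ge\cdots\ge\mu_n\ge0$ be the eigenvalues of $\Sigma$. For $1\le K\le\operatorname{rank}\Sigma$, let $\nu_K$ be the largest root of $\sum_j\min(1,\mu_j/\nu)=K$, and put $\pi_j=\min(1,\mu_j/\nu_K)$. Define

$$n_K=K\nu_K=\sum_j\min(\mu_j,\nu_K),\qquad \ell_K=\frac1K\sum_j\pi_j^2\le1.\tag{2.2}$$

The number $n_K$ acts as the effective sample size for $K$ components, and $\ell_K$ as an average leverage. It follows from the definition that $n_1=\operatorname{tr}\Sigma$, that $n_K$ is nonincreasing, and that $K\ell_K$ is nondecreasing. At most $K\ell_K$ eigenvalues exceed $\nu_K$, and

$$\sum_{j>K}\mu_j\le n_K\le2\sum_{j>K/2}\mu_j.\tag{2.3}$$

With $V_K=K^{\alpha+1}/n_K$, the two rates are

$$R_n=\min_{K\le n}\{K^{1-2\tau}+V_K\},\qquad R_n^{\mathrm P}=\min_{K\le n}\{K^{1-2\tau}+K^{-\alpha}\ell_K+V_K\}.\tag{2.4}$$

### 2.2 Estimation procedure

The estimator uses a nonrandom $n\times n$ filter $F$, such as a power of $I-W$. The filtered curves supply the basis, and the original curves are used in the regression. We write $\preceq$ for the operator order and identify a scalar with that multiple of the identity.

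**Step 1.** Let $K_0=\lceil\sqrt n\rceil$, and let $\Pi$ project $\mathbb R^n$ onto the orthogonal complement of $\{\mathbf Zv_k:k\le3K_0\}$. With $q(r)=\|\Pi S(r)Y\|^2/n$ and a known bound $\bar\rho<1$ on $|\rho|$, set

$$\hat\rho=\arg\min_{|r|\le\bar\rho}\Big\{\log q(r)-\frac2n\log|\det S(r)|\Big\},\qquad\hat\sigma^2=q(\hat\rho).$$

This is a quasi-likelihood estimator of the type studied by Lee (2004). It is only a preliminary step, and any root-$n$ consistent $\hat\rho$ with a consistent $\hat\sigma$ may replace it.

**Step 2.** Let $P_k$ project onto the first $k$ eigenfunctions of $M_F=(F\mathbf Z)^{\mathrm T}F\mathbf Z$, for $0\le k\le\operatorname{rank}M_F$. For $h>0$, let $\hat K(h)$ be the largest $k$ such that

$$M+h(I-P_k)\succeq h/2.\tag{2.5}$$

**Step 3.** Leave these components unpenalized and shrink the others:

$$\hat\beta_h=\arg\min_b\big\{\|S(\hat\rho)Y-\mathbf Zb\|^2+h\|(I-P_{\hat K(h)})b\|^2\big\}.$$

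### 2.3 Selection of number of principal components

By (2.5), choosing $h$ also chooses the number of components. We use the method of Lepskii (1991). Put

$$\mathrm{df}(h)=\operatorname{tr}\{M(M+h)^{-1}\},\qquad\hat V(h)=\hat\sigma^2\{\mathrm{df}(h)+\log n\}/h,$$

and let $\mathcal H$ consist of the powers of two in $[1,n^2]$. Define $\hat h$ as the largest $h\in\mathcal H$ such that $\|\hat\beta_h-\hat\beta_{h'}\|^2\le256\hat V(h')$ for all $h'\in\mathcal H$ with $h'\le h$.

## 3. Theoretical Properties

The letters $c$ and $C$ denote positive constants that may depend on the constants in the conditions. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. The matrices $\Sigma$, $W$ and $F$ may vary with $n$. Except in Theorem 3, all $O_p$ statements are uniform over the models allowed by the conditions.

**(C1)** The curves follow (2.1), with $\Sigma$ positive definite and $\operatorname{tr}\Sigma=n$. The error $\varepsilon\sim N(0,\sigma^2I)$ is independent of the curves, and $\sigma>0$ is fixed.

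**(C2)** For fixed $\alpha>1$, $\tau>(\alpha+1)/2$ and $C_0\ge2$, we have $\beta=\sum_{k\le p}b_k\phi_k$, $\lambda_1\ge\lambda_2\ge\cdots$, and

$$C_0^{-1}k^{-\alpha}\le\lambda_k\le C_0k^{-\alpha},\qquad|b_k|\le C_0k^{-\tau}\qquad(k\le p).$$

The class of all such pairs $(\Gamma,\beta)$, with any rank $p\le\infty$, is denoted by $\mathcal F$.

**(C3)** We have $|\rho|\le\bar\rho$ and $\|W\|\le C$. For $|r|\le\bar\rho$, we have $\|S(r)^{-1}\|\le C$, and $T=S(r)S(\rho)^{-1}$ satisfies

$$\log(\|T\|_F^2/n)-(2/n)\log|\det T|\ge c(r-\rho)^2.$$

**(C4)** The filter satisfies $\operatorname{tr}(F\Sigma F^{\mathrm T})\ge cn\|F\Sigma F^{\mathrm T}\|>0$.

**(C5)** For $1\le K\le\sqrt n$, we have $n_{2K}\ge cn_K$.

Condition (C2) requires no spacing of the eigenvalues, and it implies $\sum_kb_k^2/\lambda_k\le C$. Condition (C3) identifies $\rho$. It holds for every undirected network with bounded degrees and no isolated node (Section S7).

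Condition (C4) is much weaker than exact whitening. It always holds for $F=\Sigma^{-1/2}$, and Section 4 gives filters that use only the network. Condition (C5) excludes spectra that fall faster than polynomially and is used only in Theorem 2(i).

**Theorem 1.** *Assume (C1) and (C2).*

*(i) For every $n\ge2$, every $\Gamma$ of infinite rank, and every estimator $\tilde\beta$, even one that knows $\Sigma,\Gamma,\rho$ and $\sigma$,*

$$\sup_{\beta:(\Gamma,\beta)\in\mathcal F}P(\|\tilde\beta-\beta\|^2\ge cR_n)\ge c.$$

*(ii) Assume also (C3), (C4) and $R_n\to0$. Let $K$ attain $R_n$, and let $h=\kappa_0n_KK^{-\alpha}$, where $\kappa_0=\kappa_0(\alpha,C_0)$ is the constant in Lemma 1. Then $\|\hat\beta_h-\beta\|^2=O_p(R_n)$.*

Thus $R_n$ is the minimax rate whenever a filter satisfying (C4) is known, and in particular for every known $\Sigma$. By (2.3), dependence enters only through the variance left after the leading eigenvalues of $\Sigma$ are removed.

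**Theorem 2.** *Assume (C1) and (C2).*

*(i) Under (C5), for all large $n$, every pooled estimator $\tilde\beta$ satisfies*

$$\sup_{(\Gamma,\beta)\in\mathcal F}P(\|\tilde\beta-\beta\|^2\ge cR_n^{\mathrm P})\ge c.$$

*The same bound holds for an arbitrary estimator if the supremum also runs over all cross-node covariances with the same eigenvalues as $\Sigma$. In both statements the estimator may know $\rho$, $\sigma$ and these eigenvalues.*

*(ii) Assume (C3) and $R_n^{\mathrm P}\to0$. Let $F=I$, let $K$ attain $R_n^{\mathrm P}$, and let $h=\kappa_0n_KK^{-\alpha}$. Then $\|\hat\beta_h-\beta\|^2=O_p(R_n^{\mathrm P})$. This also holds for the pooled estimator obtained by using $\rho$ in place of $\hat\rho$.*

The extra term $K^{-\alpha}\ell_K$ has a simple interpretation. Each large eigenvalue of $\Sigma$ gives one random curve a large weight in $M$. Such curves are rougher than $\beta$, and they tilt the sample eigenfunctions. Part of $\beta$ is then spread over many weak components, where the responses cannot recover it.

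The least favorable covariances in Theorem 2(i) have finite rank growing with $n$. The next theorem shows that FPCA regression also suffers the loss at fixed parameters. It covers eigenvalues satisfying the spacing condition of Yan and Ma (in press).

**Theorem 3.** *Assume (C1) and $\mu_j\asymp nj^{-a}$ with $a>1$. Fix $(\Gamma,\beta)\in\mathcal F$ with $p=\infty$ and $\beta\ne0$. Then*

$$n^{\alpha/(2\alpha+a)}\min_{0\le K\le n}\|\tilde\beta_K-\beta\|^2$$

*and its reciprocal are both bounded in probability.*

Hence, in this setting, no rule for selecting $K$ repairs ordinary FPCA, even when $\beta=\phi_1$. Our last theorem removes the need to know $\alpha$, $\tau$ or the spectrum of $\Sigma$.

**Theorem 4.** *Assume (C1)–(C3). If (C4) holds and $R_n=O\{(\log n)^{1-2\tau}\}$, then $\|\hat\beta_{\hat h}-\beta\|^2=O_p(R_n)$. If $F=I$ and $R_n^{\mathrm P}=O\{(\log n)^{1-2\tau}\}$, then $\|\hat\beta_{\hat h}-\beta\|^2=O_p(R_n^{\mathrm P})$.*

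## 4. Examples

**Scenario 1 (Community effects).** The nodes form a fixed number of known communities, each of size of order $n$. Let $\Sigma=\Sigma_0+\sum_gc_g\mathbf 1_g\mathbf 1_g^{\mathrm T}$, where $\mathbf 1_g$ indicates community $g$, and the $c_g$ and the eigenvalues of $\Sigma_0$ are of order one. If $F$ subtracts community means, then $F\Sigma F^{\mathrm T}=F\Sigma_0F^{\mathrm T}$ and (C4) holds. The spectrum is that of case (a) below.

**Scenario 2 (Curves smoothed along the network).** Let $W$ be symmetric. Suppose that, in the operator order, $\Sigma$ is within constant factors of a multiple of $(s+I-W)^{-q}$, with $s\in(0,1]$ and $q\in[0,2m]$ unknown. Then the local filter $F=(I-W)^m$ satisfies (C4). On a $d$-dimensional torus with $s=n^{-2/d}$, this is a lattice Matérn field observed on a fixed domain. Its eigenvalues are proportional, up to constants, to $j^{-a}$ with $a=2q/d$.

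**Corollary 1.** *Let $r_n=n^{-(2\tau-1)/(\alpha+2\tau)}$. Condition (C5) holds in each of the following cases.*

*(a) If a fixed positive number of the $\mu_j$ are of order $n$ and the others are of order one, then*

$$R_n\asymp r_n,\qquad R_n^{\mathrm P}\asymp\max(r_n,n^{-1/2}).$$

*(b) If $\mu_j\asymp nj^{-a}$ with $a>1$, then*

$$R_n\asymp n^{-(2\tau-1)/(\alpha+2\tau+a-1)},\qquad R_n^{\mathrm P}\asymp n^{-\alpha/(2\alpha+a)}.$$

*(c) If $\mu_j\asymp(n/j)^a$ with $1/2<a<1$, as under long memory, then*

$$R_n\asymp r_n,\qquad R_n^{\mathrm P}\asymp\max\{r_n,n^{(\alpha+1)\chi-1}\},\qquad\chi=\frac{2a-1}{\max\{2\alpha,\,2a(\alpha+1)-1\}}.$$

In case (b) the gap is polynomial for every $\tau$ allowed by (C2). For $\alpha=a=2$ and $\tau=4$, the two rates are $n^{-7/11}$ and $n^{-1/3}$.

## 5. Conclusion and Discussion

With dependent curves, the network has a second role in (1.1) beyond modeling the responses. It identifies contrasts of the curves from which a suitable basis can be learned. Theorems 1 and 2 give the exact order of the resulting gain, and show that when it diverges, no other treatment of the pooled moments can match it.

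Our results require Gaussian curves with a separable covariance, observed without error. High-pass filters amplify measurement error, so noisy or sparsely sampled curves need a separate analysis. We have not proved Theorem 2(i) without (C5), or for the subclass of $\mathcal F$ with infinite rank. Dense networks that violate (C3) are covered by the upper bounds only when $\rho$ is known.

## Supplementary Material

### S1. Auxiliary results

We use four standard facts. In the first two, $G$ has independent standard normal entries.

**(F1)** $E\|PGQ\|\le\|P\|_F\|Q\|+\|P\|\|Q\|_F$ (Gordon, 1985).

**(F2)** A 1-Lipschitz function of $G$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. If $G$ is $r\times q$ with $r\le q$, its singular values lie within $\sqrt r+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** The projection of a uniform unit vector in $\mathbb R^d$ onto a fixed $r$-dimensional subspace has norm at most $x$ with probability at most $(edx^2/r)^{r/2}$ (Dasgupta and Gupta, 2003).

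**(F4)** In a Gaussian linear model with information matrix $\mathcal J$, give the coefficients independent priors with density $\delta^{-1}\cos^2\{\pi b/(2\delta)\}$ on $[-\delta,\delta]$. The Bayes squared error is at least $\operatorname{tr}(\mathcal J+\pi^2/\delta^2)^{-1}$. This is the van Trees inequality (Gill and Levit, 1995).

Facts (F1) and (F2) extend to our Hilbert space setting by finite-rank approximation.

Rotating the nodes to the eigenbasis of $\Sigma$ gives

$$M=\sum_j\mu_j\,x_j\otimes x_j,$$

where the $x_j$ are independent $N(0,\Gamma)$. At level $K$, put $\bar M=\sum_j\min(\mu_j,\nu_K)\,x_j\otimes x_j\preceq M$. Lemmas 1 and 2 hold for any positive semidefinite $\Sigma$ of rank at least $K$, with any trace.

**Lemma 1.** *(a) Let $0\preceq B\preceq I$ with $\operatorname{tr}B\le10^{-7}K$, and let the $y_j$ be independent $N(0,B)$. With probability at least $1-e^{-K/800}$,*

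$$\Big\|n_K^{-1}\sum_j\min(\mu_j,\nu_K)\,y_j\otimes y_j-B\Big\|\le\frac14.$$

*(b) Under (C2) there is $\kappa_0=\kappa_0(\alpha,C_0)$ such that, for $\kappa\ge\kappa_0K^{-\alpha}$, we have $\operatorname{tr}\{\Gamma(\Gamma+\kappa)^{-1}\}\le10^{-7}K$ and, with the same probability,*

$$(3\Gamma-\kappa)/4\preceq\bar M/n_K\preceq(5\Gamma+\kappa)/4.\tag{S.1}$$

*(c) Under (C2), $E\sum_{k>2K}m_k\le Cn_KK^{1-\alpha}$, and hence $Em_{3K}\le Cn_KK^{-\alpha}$.*

*Proof.* (a) Write $N=n_K$, $d=\operatorname{tr}B$ and $D=\operatorname{diag}\{\min(\mu_j,\nu_K)\}$. Then $\operatorname{tr}D=N$, $\|D\|\le N/K$ and $\|D\|_F\le N/\sqrt K$. The operator to be bounded is $X=B^{1/2}G^{\mathrm T}DGB^{1/2}/N-B$.

For an independent copy $G'$, the difference $G^{\mathrm T}DG-G'^{\mathrm T}DG'$ has the law of $G^{\mathrm T}DG'+G'^{\mathrm T}DG$. Jensen's inequality and two applications of (F1) give

$$E\|X\|\le\frac2NE\|B^{1/2}G^{\mathrm T}DG'B^{1/2}\|\le4\sqrt{d/K}+2d/K\le\frac1{400}.$$

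Let

$$\Theta=\sup_{\|v\|=1}\big|N^{-1/2}\|D^{1/2}GB^{1/2}v\|-\|B^{1/2}v\|\big|.$$

Then $\Theta^2\le\|X\|\le\Theta(2+\Theta)$, so $E\Theta\le1/20$. Since $\Theta$ is $K^{-1/2}$-Lipschitz in $G$, (F2) gives $\Theta\le1/10$ with the stated probability.

(b) Comparison with an integral gives $\operatorname{tr}\{\Gamma(\Gamma+\kappa)^{-1}\}\le C\kappa^{-1/\alpha}$. Take $\kappa_0$ large and apply (a) to $y_j=(\Gamma+\kappa)^{-1/2}x_j$.

(c) Setting the first $K$ rows and columns of the array $(\mu_j^{1/2}\langle x_j,\phi_k\rangle)_{j,k}$ to zero changes it by rank at most $2K$. The remainder has expected squared Hilbert–Schmidt norm $\sum_{j>K}\mu_j\sum_{k>K}\lambda_k$. The Eckart–Young theorem and (2.3) give the claim. ∎

**Lemma 2.** *Under (C2), for each fixed $\kappa_1>0$ and as $K\to\infty$,*

$$\|\mathbf 1(M\le\kappa_1n_KK^{-\alpha})\beta\|^2=O_p(K^{1-2\tau}+K^{-\alpha}\ell_K),$$

*where $\mathbf 1(M\le h)$ is the spectral projection of $M$ for $[0,h]$.*

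*Proof.* We may assume $\kappa_1\ge\kappa_0$. Put $N=n_K$, $\kappa=\kappa_1K^{-\alpha}$ and $h=N\kappa$, and work on the event (S.1). There

$$\tfrac34N(\Gamma+\kappa)\preceq\bar M+h\preceq\tfrac54N(\Gamma+\kappa).\tag{S.2}$$

If $p<\infty$ and $\lambda_p\ge2\kappa$, then $M\succeq5h/4$ on the range of $\Gamma$. This range is invariant under $M$ and contains $\beta$, so the projection is zero. Otherwise $q=\min(p,K)\ge cK$, which we now assume.

Let $Q=h(M+h)^{-1}$ and $Q_0=\kappa(\Gamma+\kappa)^{-1}$, and fix an integer $s\ge\tau/\alpha$. Since $\|Q\|\le1$, telescoping gives

$$2^{-s}\|\mathbf 1(M\le h)\beta\|\le\|Q^s\beta\|\le\|Q_0^s\beta\|+\sum_{i=0}^{s-1}\|(Q-Q_0)Q_0^i\beta\|.$$

The first term satisfies

$$\|Q_0^s\beta\|^2\le C\sum_kk^{-2\tau}\min(1,k/K)^{2s\alpha}\le CK^{1-2\tau}.$$

Fix $i$ and put $\gamma=(\Gamma+\kappa)^{-1}Q_0^i\beta$. This vector is nonrandom, and $\langle\gamma,(\Gamma+\kappa)\gamma\rangle\le\sum_kb_k^2/\lambda_k\le C$. Direct calculation gives

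$$(Q-Q_0)Q_0^i\beta=\kappa(M+h)^{-1}(N\Gamma-M)\gamma=\kappa(M+h)^{-1}z-\kappa w,$$

where $z=(N\Gamma-\bar M)\gamma$ and $w=(M+h)^{-1}(M-\bar M)\gamma$. It suffices to show that both terms have squared norm $O_p(\kappa\ell_K)$.

The vector $z$ is a sum of independent centered terms. Gaussian fourth moments give

$$E\langle z,(\Gamma+\kappa)^{-1}z\rangle\le3\nu_K^2\sum_j\pi_j^2\,\langle\gamma,\Gamma\gamma\rangle\operatorname{tr}\{\Gamma(\Gamma+\kappa)^{-1}\}\le CN^2\ell_K.$$

By (S.2),

$$\kappa^2\|(M+h)^{-1}z\|^2\le\frac{\kappa^2}h\langle z,(M+h)^{-1}z\rangle\le\frac{4\kappa}{3N^2}\langle z,(\Gamma+\kappa)^{-1}z\rangle=O_p(\kappa\ell_K).$$

Next, $w$ minimizes $\langle v,(\bar M+h)v\rangle+\langle v-\gamma,(M-\bar M)(v-\gamma)\rangle$ over $v$. Let $J=\{j:\mu_j>\nu_K\}$, so that $|J|\le K\ell_K$. If $\langle x_j,v-\gamma\rangle=0$ for all $j\in J$, comparison of $w$ with $v$ and (S.2) give

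$$\kappa^2\|w\|^2\le\tfrac54\kappa\langle v,(\Gamma+\kappa)v\rangle.$$

We need such a $v$ with $\langle v,(\Gamma+\kappa)v\rangle=O_p(|J|/K)$. Take $v=0$ if $J$ is empty, and $v=\gamma$ if $|J|>q/4$.

In the remaining case take $v=\sum_{k\le q}\lambda_k^{-1/2}a_k\phi_k$, where $a$ is the solution of the constraints with least norm. The coefficient matrix is $|J|\times q$ standard Gaussian. By (F2), its least singular value is at least $\sqrt q/4$ with probability tending to one. Hence

$$\|a\|^2\le\frac{16}q\sum_{j\in J}\langle x_j,\gamma\rangle^2=O_p(|J|/K).$$

Since $\kappa\le C\lambda_k$ for $k\le q$, we have $\langle v,(\Gamma+\kappa)v\rangle\le C\|a\|^2$, as required. ∎

**Lemma 3.** *Under (C1)–(C3), $\hat\rho-\rho=O_p(n^{-1/2})$, $\hat\sigma\to\sigma$ in probability, and $\|(\hat\rho-\rho)WY\|=O_p(1)$.*

*Proof.* Let $f=\mathbf Z\beta$, so that $E\|f\|^2\le Cn$. Lemmas 1(c) and 2 at level $K_0$, with $2\tau-1>\alpha$, give

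$$\|\Pi f\|^2\le m_{3K_0}\|\mathbf 1(M\le m_{3K_0})\beta\|^2=O_p(nK_0^{-2\alpha})=o_p(1).$$

Put $B=WS(\rho)^{-1}$ and $\delta=\rho-r$. Then $\|B\|\le C$ and $S(r)Y=(I+\delta B)U$. Condition on the curves. Since $I-\Pi$ has rank $O(\sqrt n)$, the means and variances of Gaussian linear and quadratic forms give

$$\|\Pi U\|^2=n\sigma^2+O_p(\sqrt n),\qquad U^{\mathrm T}\Pi BU=\sigma^2\operatorname{tr}B+O_p(\sqrt n),$$

$$\|\Pi BU\|^2=\sigma^2\|B\|_F^2+\|\Pi Bf\|^2+O_p(\sqrt n).$$

Therefore $q(r)/q(\rho)\ge\|I+\delta B\|_F^2/n-|\delta|\zeta_n$, where $\zeta_n=O_p(n^{-1/2})$ does not depend on $r$. The first term is bounded away from zero, because $I+\delta B=S(r)S(\rho)^{-1}$ has a bounded inverse.

By (C3), with probability tending to one, the criterion at every $r$ exceeds its value at $\rho$ by at least $c\delta^2-C|\delta|\zeta_n$. This proves the first claim. The others follow from $\|WY\|=\|BU\|=O_p(\sqrt n)$. ∎

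### S2. Proofs of Theorems 1(ii) and 2(ii)

Put $T_h=M+h(I-P_{\hat K(h)})$ and $\Delta(h)=\|(I-P_{\hat K(h)})\beta\|$. Then

$$\hat\beta_h-\beta=-hT_h^{-1}(I-P_{\hat K(h)})\beta+T_h^{-1}\mathbf Z^{\mathrm T}\{\varepsilon+(\rho-\hat\rho)WY\}.\tag{S.3}$$

We have $T_h\succeq h/2$ and $T_h\succeq M$, so $T_h\succeq(M+h)/3$. Consequently

$$\|hT_h^{-1}\|\le2,\qquad\|T_h^{-1}\mathbf Z^{\mathrm T}\|^2\le\frac2h,\qquad\|T_h^{-1}\mathbf Z^{\mathrm T}\|_F^2\le\frac2h\operatorname{tr}(T_h^{-1}M)\le\frac{6\,\mathrm{df}(h)}h.\tag{S.4}$$

Since $T_h$ depends only on the curves, Lemma 3 gives

$$\|\hat\beta_h-\beta\|^2=O_p[\Delta(h)^2+\{\mathrm{df}(h)+1\}/h].$$

In both theorems the minimizing $K$ tends to infinity and satisfies $K^{\alpha+1}=o(n)$. Put $\kappa=\kappa_0K^{-\alpha}$, so that $h=n_K\kappa$. Lemma 1(c) gives

$$\mathrm{df}(h)\le2K+h^{-1}\sum_{k>2K}m_k=O_p(K).$$

Thus $\{\mathrm{df}(h)+1\}/h=O_p(V_K)$, and it remains to bound $\Delta(h)$.

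If $F=I$, the projection $\mathbf 1(M>h)$ satisfies (2.5). Lemma 2 then gives $\Delta(h)^2=O_p(K^{1-2\tau}+K^{-\alpha}\ell_K)$. This proves Theorem 2(ii).

Under (C4), apply the lemmas to the filtered curves, whose cross-node covariance is $\Sigma_F=F\Sigma F^{\mathrm T}$. Since $K=o(n)$, no eigenvalue of $\Sigma_F$ is truncated at level $K$. Its effective sample size is $N_F=\operatorname{tr}\Sigma_F$, and its average leverage is at most $CK/n$.

Let $P=\mathbf 1(M_F>5N_F\kappa)$. With probability tending to one, (S.1) holds for both sets of curves. For the filtered curves it gives $5\kappa P\preceq(5\Gamma+\kappa)/4$, so $\Gamma\succeq4\kappa P-\kappa/5$. For the original curves it then gives

$$M\succeq n_K(3\Gamma-\kappa)/4\succeq h(3P-2/5).$$

Hence $P$ satisfies (2.5). By Lemma 2,

$$\Delta(h)^2\le\|(I-P)\beta\|^2=O_p(K^{1-2\tau}+K^{1-\alpha}/n).$$

As $K^{1-\alpha}/n\le V_K$, Theorem 1(ii) follows. ∎

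### S3. Proof of Theorem 1(i)

Take any $K\le n$ with $V_K\ge K^{1-2\tau}$, that is, with $n_KK^{-\alpha}\le K^{2\tau}$. Let $\beta=\sum_{K<k\le5K}b_k\phi_k$, and use the prior in (F4) with $\delta=(5K)^{-\tau}$. Given the curves, the information matrix is $\sigma^{-2}$ times the compression of $M$ to these $4K$ coordinates.

Deleting the first $K$ rows as in Lemma 1(c) shows that the $3K$ smallest eigenvalues of the compression have expected sum at most $4C_0Kn_KK^{-\alpha}$. With probability at least $1/2$, at least $2K$ of them are therefore at most $8C_0K^{2\tau}$. By (F4), the Bayes risk of any estimator is at least $cK^{1-2\tau}$.

Projecting an estimator onto the support of the prior does not increase its loss, and makes the loss at most $16K\delta^2\le CK^{1-2\tau}$. The bound on the mean therefore implies

$$\sup_\beta P(\|\tilde\beta-\beta\|^2\ge cK^{1-2\tau})\ge c\qquad\text{whenever }V_K\ge K^{1-2\tau}.\tag{S.5}$$

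Since $V_1=1/n<1$ and $V_n\ge1$, the first such $K$ lies in $[2,n]$. For this $K$, we have $R_n\le2(K-1)^{1-2\tau}\le CK^{1-2\tau}$. ∎

### S4. Proof of Theorem 2(i)

We put a prior on $\Gamma$ and let $\beta$ be its first eigenfunction. Reflections that leave $M$ unchanged will show that $\beta$ is spread over many sample eigenfunctions. A rotation argument then shows that the signs of these coefficients cannot be recovered.

**Step 1: reduction.** Let $K$ be the first index with

$$V_K\ge K^{1-2\tau}+K^{-\alpha}\ell_K.\tag{S.6}$$

Then $K\le(2n)^{1/(\alpha+1)}+1=o(\sqrt n)$. Condition (C5) gives $n_k\ge cnk^{-C}$ for $k\le\sqrt n$, so $K\to\infty$. It also gives $n_k\asymp n_K$ whenever $k\asymp K$. Using $\ell_{K-1}\le2\ell_K$, we obtain

$$R_n^{\mathrm P}\le2V_K\le CV_{K-1}\le C(K^{1-2\tau}+K^{-\alpha}\ell_K).$$

In view of (S.5), it suffices to prove a lower bound of order $K^{-\alpha}\ell_K$. Write $N=n_K$ and $\ell=\ell_K$.

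**Step 2: the prior.** Identify the span of $K$ fixed orthonormal functions with $\mathbb R^K$. Let $\Lambda=\operatorname{diag}(k^{-\alpha})_{k\le K}=\operatorname{diag}(1,\Lambda_1)$ and $c_0=1/50$. Draw

$$A=\begin{pmatrix}1&\eta^{\mathrm T}\\0&H\end{pmatrix}$$

from the Gaussian density

$$f(A)\propto\exp\Big\{-\frac K{2c_0^2}\big(\|\eta\|^2/\ell+\|H-I\|_F^2\big)\Big\}.$$

The set $\mathcal G=\{\|\eta\|\le2c_0\sqrt\ell,\ \|H-I\|\le3c_0\}$ has probability tending to one, and $\|A-I\|\le0.1$ on it. Let $\Gamma_A=\Lambda^{1/2}A^{\mathrm T}A\Lambda^{1/2}$, and let $\beta_A$ be its first unit eigenvector. Then $(\Gamma_A,\beta_A)\in\mathcal F$ for $A\in\mathcal G$.

Put $g=\Lambda_1^{1/2}\eta$ and $\Gamma_1=\Lambda_1^{1/2}H^{\mathrm T}H\Lambda_1^{1/2}$. On $\mathcal G$ we have $\|\Gamma_1\|\le0.6$, while the largest eigenvalue $\lambda$ of $\Gamma_A$ is at least one. The eigenvalue equation shows that $\beta_A$ is proportional to $(1,y^{\mathrm T})^{\mathrm T}$, where $y=g+\Gamma_1y/\lambda$. Hence

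$$\|y\|\le2.5\|g\|\le1,\qquad\|\Lambda_1^{-1/2}y-\eta\|\le C\|g\|.$$

Moreover $E\|g\|^2\le C\ell/K$.

For a subspace $E\subset\mathbb R^K$, let $E'\subset\mathbb R^{K-1}$ be obtained by deleting the first coordinate from $\Lambda^{-1/2}E$. On $\mathcal G$, uniformly in $E$,

$$\operatorname{dist}(\beta_A,E)\ge\tfrac12K^{-\alpha/2}\{\operatorname{dist}(\eta,E')-o_p(\sqrt\ell)\}.\tag{S.7}$$

In the eigenbasis of $\Sigma$, the design is $\mathbf Z=D^{1/2}GA\Lambda^{1/2}$. Here $D=\operatorname{diag}(\mu_j)$, and $G$ is $n\times K$ standard Gaussian and independent of $A$. Thus

$$M=\Lambda^{1/2}A^{\mathrm T}M_0A\Lambda^{1/2},\qquad M_0=G^{\mathrm T}DG.$$

**Step 3: three properties of $M_0$.** Write

$$\Psi=NM_0^{-1}=\begin{pmatrix}\psi_0&\psi^{\mathrm T}\\\psi&\Psi_1\end{pmatrix}.$$

We claim that, for large $n$ and with probability at least $3/4$,

$$\|\Psi\|\le C,\qquad\operatorname{tr}\Psi\ge cK,\qquad\|\psi\|^2\ge c\ell.\tag{S.8}$$

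Lemma 1(a), with $B=I_K$ at level $10^7K$, gives the first bound with probability tending to one.

Put $\epsilon=1/30$. Deleting the first $\lfloor K/8\rfloor$ rows shows that the eigenvalues of $M_0$ beyond that index have expected sum at most $CKN$. So for some $C_1$, with probability at least $1-\epsilon$, at most $K/4$ eigenvalues of $M_0$ exceed $C_1N$. This gives the second bound. The law of $M_0$ is invariant under orthogonal conjugation. Hence, on the same event, $\psi_0\ge1/(2C_1)$ except with probability $o(1)$.

Let $g_0$ be the first column of $G$. Let $G_1$ contain the other columns and have rows $g_j^{\mathrm T}$, and put $M_1=G_1^{\mathrm T}DG_1$. Block inversion gives $\psi=-\psi_0\gamma$, where $\gamma=M_1^{-1}G_1^{\mathrm T}Dg_0$. Given $G_1$, the vector $\gamma$ is centered Gaussian. By the Cauchy–Schwarz inequality and the Sherman–Morrison formula, its total variance satisfies

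$$v=\sum_j\mu_j^2\|M_1^{-1}g_j\|^2\ge\sum_j\frac1{\|g_j\|^2}\Big(\frac{\mu_js_j}{1+\mu_js_j}\Big)^2,\qquad s_j=g_j^{\mathrm T}(M_1-\mu_jg_jg_j^{\mathrm T})^{-1}g_j.$$

The matrix inverted in $s_j$ is independent of $g_j$. By interlacing, with probability at least $1-\epsilon$ it has at most $K/4$ eigenvalues above $C_1N$. Thus, for each $j$, with probability at least $1-2\epsilon$,

$$s_j\ge\frac K{2C_1N}=\frac1{2C_1\nu_K},\qquad\|g_j\|^2\le2K.$$

In that case the $j$th summand is at least $c\pi_j^2/K$. By Markov's inequality, the indices where this fails carry more than half of $\sum_j\pi_j^2$ with probability at most $4\epsilon$. Outside that event, $v\ge c\ell$.

Finally, $E(e^{-t\|\gamma\|^2}\mid G_1)\le(1+2tv)^{-1/2}$. Taking $t=1/(2\epsilon^2v)$ gives $P(\|\gamma\|^2\le\epsilon^2v\mid G_1)\le2\epsilon$. The failure probabilities add to at most $7\epsilon+o(1)<1/4$, which proves (S.8).

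**Step 4: the slope is spread over many sample eigenvectors.** Fix $G$ satisfying (S.8), and fix a measurable choice of eigenbasis for $M$. Let $\mathcal E(M)$ consist of the subspaces spanned by at most $K/2$ of these eigenvectors, so that $|\mathcal E(M)|\le2^K$. For $\epsilon_0>0$, define

$$\mathcal B=\{A\in\mathcal G:\operatorname{dist}(\eta,E')\le\epsilon_0\sqrt\ell\text{ for some }E\in\mathcal E(M)\}.$$

We show that $P(A\in\mathcal B)\to0$, uniformly in such $G$, for a small fixed $\epsilon_0$. The constants in this step do not depend on $\epsilon_0$.

Let $\omega$ be uniform on the unit sphere of $\psi^\perp\subset\mathbb R^{K-1}$, and put

$$u=\omega+\sqrt\ell\,\psi/\|\psi\|^2,\qquad t_\omega=u^{\mathrm T}\Psi_1u.$$

By (S.8), $\|u\|\le C$, $\psi^{\mathrm T}u=\sqrt\ell$ and $t_\omega\le C$. Also

$$Et_\omega\ge E\,\omega^{\mathrm T}\Psi_1\omega\ge(\operatorname{tr}\Psi-2\|\Psi\|)/K\ge c.$$

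So for a small constant $c_1$, the set $\mathcal O=\{\omega:t_\omega\ge c_1\}$ has probability at least $c$.

For $\omega\in\mathcal O$, put $\bar u=(0,u^{\mathrm T})^{\mathrm T}$ and

$$L_\omega=I-2\Psi\bar u\bar u^{\mathrm T}/t_\omega.$$

Then $\|L_\omega\|\le C$, $L_\omega^2=I$, and $L_\omega$ fixes the first coordinate vector. The matrix $M_0L_\omega$ is symmetric, so $L_\omega^{\mathrm T}M_0L_\omega=M_0$. Consequently the map $A\mapsto L_\omega A$ leaves $M$ unchanged. It is a linear involution of $(\eta,H)$ and so preserves Lebesgue measure. Explicitly,

$$\eta\mapsto\eta-\frac{2\sqrt\ell}{t_\omega}H^{\mathrm T}u,\qquad H\mapsto H-\frac2{t_\omega}\Psi_1uu^{\mathrm T}H.\tag{S.9}$$

For $A\in\mathcal G$, the new $\eta$ has norm at most $C\sqrt\ell$. The change in $H$ has rank one and bounded norm. Since $\|H-I\|\le3c_0$, it increases $\|H-I\|_F^2$ by at most $C$. Hence $f(A)\le e^{CK}f(L_\omega A)$ on $\mathcal G$, and a change of variables gives

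$$P(A\in\mathcal B)\le e^{CK}P(L_\omega A\in\mathcal B)\qquad(\omega\in\mathcal O).$$

Averaging over $\omega\in\mathcal O$ yields

$$P(A\in\mathcal B)\le Ce^{CK}\sup_AP_\omega(\omega\in\mathcal O,\ L_\omega A\in\mathcal B).\tag{S.10}$$

Now fix $A$, and suppose that $\omega\in\mathcal O$ and $L_\omega A\in\mathcal B$. Since $A=L_\omega(L_\omega A)$, we have $\|H^{-1}\|\le\|A^{-1}\|\le C$. By (S.9), for some $E\in\mathcal E(M)$ the vector $u$ lies within $C\epsilon_0$ of $H^{-\mathrm T}(E'+\operatorname{span}\eta)$.

The family $\mathcal E(M)$ does not depend on $\omega$, because $M$ does not. Projecting onto $\psi^\perp$, we see that $\omega$ lies within $C\epsilon_0$ of one of at most $2^K$ fixed subspaces. Each has codimension at least $K/2-3$ in $\psi^\perp$. By (F3) and (S.10),

$$P(A\in\mathcal B)\le Ce^{CK}2^K(C\epsilon_0)^{K/4},$$

which tends to zero for small $\epsilon_0$.

Combine this with (S.7) and (S.8). With probability at least $3/4-o(1)$, we have $A\in\mathcal G$ and

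$$\sum_{k\notin\mathcal S}\theta_k^2\ge cK^{-\alpha}\ell\qquad\text{for every }\mathcal S\subset\{1,\dots,K\}\text{ with }|\mathcal S|\le K/2.\tag{S.11}$$

**Step 5: most of these coefficients are of the order of the noise or smaller.** Condition on $A\in\mathcal G$, and put $k_1=3\lfloor K/12\rfloor$. Lemma 1(c), Lemma 2 and (S.6) show that, with probability at least $0.9$,

$$m_{k_1}\le CNK^{-\alpha},\qquad\sum_{k\ge k_1}\theta_k^2\le CV_K.$$

Then $\sum_{k\ge k_1}m_k\theta_k^2\le C_2K$, and the set $\mathcal S=\{k:m_k\theta_k^2>4C_2\}$ has at most $K/2$ elements. By (S.11), with probability at least $1/2$ over $(G,A)$,

$$A\in\mathcal G,\qquad\sum_{k:\,m_k\theta_k^2\le4C_2}\theta_k^2\ge cK^{-\alpha}\ell.\tag{S.12}$$

**Step 6: the signs cannot be recovered.** This is the standard hyperrectangle argument (Donoho et al., 1990), applied in the sample eigenbasis. Draw an independent Haar orthogonal $K\times K$ matrix $O$. Use the parameter $(O\Gamma_AO^{\mathrm T},O\beta_A)$ and the design $\mathbf ZO^{\mathrm T}$.

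Let $e_1,\dots,e_K$ be independent uniform signs, and put $\bar v_k=e_kOv_k$. By Haar invariance, the frame $(\bar v_k)$ is independent of $(G,A,e)$. The rotated second moment operator and slope are

$$\sum_km_k\,\bar v_k\otimes\bar v_k\qquad\text{and}\qquad\sum_ke_k\theta_k\bar v_k.$$

Condition on $G$, $A$ and the frame. The signs remain independent and uniform. The remaining pooled data are equivalent to independent observations

$$y_k=m_k^{-1/2}\langle O\mathbf Z^{\mathrm T}U,\bar v_k\rangle\sim N(e_k\theta_km_k^{1/2},\sigma^2),\qquad k\le K,$$

together with an independent $\sigma^2\chi^2_{n-K}$ variable.

An estimator $\tilde\beta$ gives a guess of $e_k$, namely the sign of $\theta_k\langle\tilde\beta,\bar v_k\rangle$. A wrong guess contributes at least $\theta_k^2$ to the loss. If $m_k\theta_k^2\le4C_2$, every guess is wrong with probability at least $c_2=\Phi(-2\sqrt{C_2}/\sigma)$, where $\Phi$ is the standard normal distribution function.

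Consider the sum of $\theta_k^2$ over wrongly guessed indices of this kind. It is bounded by the sum in (S.12), and its mean is at least $c_2$ times that sum. It therefore exceeds $c_2/2$ times that sum with probability at least $c_2/2$. On (S.12) the parameter belongs to $\mathcal F$, so the bound for pooled estimators follows.

For the second statement, replace $\Sigma$ by $O_n\Sigma O_n^{\mathrm T}$, with $O_n$ Haar distributed on the $n\times n$ orthogonal matrices. The data $(\mathbf Z,U)$ then have the law of $(O_n\mathbf Z,O_nU)$ under the original model. The triple $(M,\mathbf Z^{\mathrm T}U,\|U\|^2)$ determines the orbit of the data under such rotations, and the data are uniform on this orbit whatever the parameter. Every estimator is therefore equivalent in risk to a randomized pooled estimator. ∎

### S5. Proof of Theorem 3

By (2.3), $n_k\asymp nk^{1-a}$ for $k\le n/2$. Let $K=\lceil n^{1/(2\alpha+a)}\rceil$, so that $V_K\asymp K^{-\alpha}$.

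For the upper bound, retain the components with $m_k>h=n_KK^{-\alpha}$. The squared bias is $O_p(K^{-\alpha})$ by Lemma 2. The conditional variance is at most $2\sigma^2\mathrm{df}(h)/h=O_p(V_K)$.

For the lower bound, first consider estimators with more than $6K$ components. Their common errors in coordinates $3K<k\le6K$ contribute at least $\sigma^2\chi^2_{3K}/m_{3K}$. By Lemma 1(c), this is at least of order $V_K$ in probability.

Every other estimator has squared error at least $\|(I-P)\beta\|^2$, where $P$ projects onto $v_1,\dots,v_{6K}$. Apply (S.1) at a level $K_1\asymp K$ large enough that $\kappa=\kappa_0K_1^{-\alpha}\le\lambda_{6K}/2$. With probability tending to one, $m_{6K}\ge n_{K_1}\kappa$, and so

$$\sum_{k\le6K}\frac{\theta_k^2}{m_k}\le2\langle\beta,(M+n_{K_1}\kappa)^{-1}\beta\rangle\le\frac C{n_{K_1}}\sum_k\frac{b_k^2}{\lambda_k}\le\frac{CK^{a-1}}n.\tag{S.13}$$

Fix $k_0$ with $b_{k_0}\ne0$, fix $\epsilon>0$, and let $K_2=LK$ for an integer $L$ to be chosen. Define

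$$v=\phi_{k_0}+\sum_{K_2<k\le5K_2}\lambda_k^{-1/2}d_k\phi_k,$$

where $d$ is the solution of $\langle x_j,v\rangle=0$, $j\le K_2$, with least norm. By (F2), $\|d\|\le C$ with probability tending to one, where $C$ does not depend on $L$. On this event,

$$\langle v,\Gamma v\rangle\le C,\qquad\|v\|^2\le CK_2^\alpha,\qquad|\langle\beta,v\rangle-b_{k_0}|^2\le C\sum_{k>K_2}b_k^2/\lambda_k\to0.$$

The vector $v$ is independent of the $x_j$ with $j>K_2$. Markov's inequality therefore gives $\langle v,Mv\rangle\le CnK_2^{1-a}/\epsilon$ with probability at least $1-\epsilon-o(1)$. By (S.13) and the Cauchy–Schwarz inequality,

$$\langle P\beta,v\rangle^2\le CL^{1-a}/\epsilon.$$

Choose $L$ so that the right side is at most $b_{k_0}^2/16$. For large $n$, $|\langle(I-P)\beta,v\rangle|\ge|b_{k_0}|/2$, and hence $\|(I-P)\beta\|^2\ge b_{k_0}^2/(4\|v\|^2)\ge c_\epsilon K^{-\alpha}$. ∎

### S6. Proof of Theorem 4

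Apply (F2) with $x=\sqrt{\log n}$ conditionally on the curves, and take a union bound over $\mathcal H$. By Lemma 3, $\|(\hat\rho-\rho)WY\|\le\sigma\sqrt{\log n}$ with probability tending to one. Thus (S.3) and (S.4) give, with probability tending to one and for all $h\in\mathcal H$,

$$\|\hat\beta_h-\beta\|\le2\Delta(h)+\sigma h^{-1/2}\{\sqrt{6\,\mathrm{df}(h)}+\sqrt{8\log n}\}\le2\Delta(h)+4\hat V(h)^{1/2}.$$

By (2.5), $\hat K(h)$ is nonincreasing, so $\Delta(h)$ is nondecreasing. The function $\hat V$ is nonincreasing and satisfies $\hat V(h)\le4\hat V(2h)$.

Let $h_0$ be the largest grid point with $\Delta(h_0)\le2\hat V(h_0)^{1/2}$. The point $h=1$ qualifies with probability tending to one. For grid points $h\le h_0$ we have $\|\hat\beta_h-\beta\|\le8\hat V(h)^{1/2}$. It follows that $\hat h\ge h_0$ and $\|\hat\beta_{\hat h}-\beta\|\le24\hat V(h_0)^{1/2}$.

For a grid point $h\le h_0$, we have $\hat V(h_0)\le\hat V(h)$. For a grid point $h>h_0$, we have $\hat V(h_0)\le4\hat V(2h_0)\le\Delta(2h_0)^2\le\Delta(h)^2$. Therefore

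$$\|\hat\beta_{\hat h}-\beta\|^2\le C\min_{h\in\mathcal H}\{\Delta(h)^2+\hat V(h)\}.$$

Let $K$ and $h_*=\kappa_0n_KK^{-\alpha}$ be as in Section S2. For large $n$ there is a grid point in $(h_*/2,h_*]$, so the minimum is at most $\Delta(h_*)^2+4\hat V(h_*)$. The assumption on the rate forces $K\ge c\log n$, whence $\hat V(h_*)=O_p(V_K)$. The bounds on $\Delta(h_*)$ in Section S2 complete the proof. ∎

### S7. Proof of Corollary 1 and verification of conditions

For $K\le n/2$, (2.3) gives $n_K\asymp n$ in cases (a) and (c), and $n_K\asymp nK^{1-a}$ in case (b). This proves (C5) and the values of $R_n$.

In case (a), $\ell_K\asymp K^{-1}+K/n$. In case (b), $\ell_K\asymp1$. In case (c), $\pi_j\asymp\min(1,xj^{-a})$ with $x=Kn^{a-1}$, so $K\ell_K\asymp\min(x^2,x^{1/a})$. In each case $K^{-\alpha}\ell_K$ is equivalent to a decreasing function of $K$. It meets $V_K$ at $K\asymp n^{1/(2\alpha+2)}$, $n^{1/(2\alpha+a)}$ and $n^\chi$, respectively. Substitution in (2.4) gives $R_n^{\mathrm P}$. ∎

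*Condition (C3).* Suppose that the network is undirected with degrees in $[1,d]$. Then $W$ is similar to a symmetric contraction through a diagonal matrix of condition number at most $\sqrt d$. This gives the norm bounds.

The eigenvalues $w_j\in[-1,1]$ of $W$ have mean zero and mean square at least $1/d$. The eigenvalues $t_j=(1-rw_j)/(1-\rho w_j)$ of $T$ lie in a fixed compact subset of $(0,\infty)$. The derivative of $\log t_j$ in $w_j$ has constant sign and absolute value at least $c|r-\rho|$. So the empirical variance of the $\log t_j$ is at least $c(r-\rho)^2$. Schur's inequality $\|T\|_F^2\ge\sum_jt_j^2$ and strong convexity of the exponential on compact intervals give (C3).

*Condition (C4) in Scenario 2.* The eigenvalues $x$ of $I-W$ lie in $[0,2]$ and have mean one, so at least $n/3$ of them are at least $1/2$. The function $x^{2m}(s+x)^{-q}$ is at most $4^m$ on $[0,2]$ and at least $36^{-m}$ on $[1/2,2]$. This gives (C4), uniformly in $s$ and $q$.

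## References

Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18:971–1013.

Chen, C., Guo, S., and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business & Economic Statistics*, 40:444–457.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22:60–65.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366. Amsterdam: North-Holland.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *The Annals of Statistics*, 18:1416–1437.

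Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289.

Gromenko, O., Kokoszka, P., Zhu, L., and Sojka, J. (2012). Estimation and testing for spatially indexed curves with application to ionospheric and magnetic field trends. *The Annals of Applied Statistics*, 6:669–696.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91.

Hörmann, S. and Kokoszka, P. (2013). Consistency of the mean and the principal components of spatially distributed functional data. *Bernoulli*, 19:1535–1558.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

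Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466.

Pathak, R., Wainwright, M. J., and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics*, 52:2816–2850.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yan, X. and Ma, Y. (in press). Network functional linear regression. *Statistica Sinica*, doi:10.5705/ss.202024.0282.
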